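\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\smin}{s_{\min}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Haus}{Haus}
\title{Nonparametric regression for circular responses with phase singularities: optimal rates and efficient localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression model with circular response and $d\ge2$ real-valued covariates is studied. The regression function is the direction of a vector field of smoothness $\beta>1$, so it may wind around phase singularities, and the concentration of the errors is bounded away from zero. For $d=2$, it is shown that the singularities can be located at rate $(n\log n)^{-1/2}$, faster than the usual parametric rate. The exact efficiency bound is derived and attained. It depends on the smoothness of the field through the factor $\beta/(\beta-1)$, and no estimator attains it for two values of $\beta$. For $d\ge3$, the minimax Hausdorff rate for the singular set is $n^{-\beta/(2\beta+d-2)}$, with no logarithmic factor. The regression function itself is estimated adaptively at the minimax rate $n^{-2\beta/(2\beta+d)}$, whereas sine--cosine local polynomial estimators with a global scalar bandwidth cannot improve on $n^{-2/(d+2)}$, whatever their degree.
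\end{abstract}

\section{Introduction}

Angular responses are common in biology, the earth sciences and imaging, and their periodicity calls for specific regression methods \citep{MJ}. When there are several covariates, periodicity has a consequence with no counterpart for real-valued responses. The direction of a smooth vector field can turn through a full circle around a point where the field vanishes. These \emph{phase singularities} are points in the plane and curves in space, and they survive small perturbations of the field. They appear as wave dislocations \citep{NB}, as singular points of fingerprints \citep{BG}, as defects in liquid crystals, and as the goal to which a field of bearings points. Their position is often the main quantity of interest.

Parametric regression models for a circular response go back to, among others, \citet{FL} and \citet{PML}. A nonparametric estimator, obtained by smoothing the sine and the cosine of the response and taking the angle of the result, was proposed by \citet{DPT}. \citet{MV}, the starting point of this paper, extended it to several covariates and to higher polynomial degrees, and obtained its pointwise bias and variance. Pointwise minimax and adaptive rates for one covariate are due to \citet{NPR}, and to \citet{NP} under measurement error. Local likelihood fits were developed by \citet{DH}. These works treat points where the mean direction is smooth. In imaging, singularities are commonly found from winding numbers along small loops, and \citet{HS} study the robustness of this rule to noise. Fisher information calculations are available for bearings to a source when the field is otherwise known \citep{Bi}. To my knowledge, neither optimal rates nor efficiency bounds have been obtained for the singularities of an unknown circular regression function.

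Some related problems have been studied for Euclidean data. Zero sets of smooth vector-valued functions can be estimated by plug-in, at the uniform rate of the function estimator \citep{Chen}. In ordinary regression, that rate is $(\log n/n)^{\beta/(2\beta+d)}$. Edges and cusps are treated by \citet{KT} and \citet{Rai}. The rate $(n\log n)^{-1/2}$ is classical in parametric location families whose Fisher information diverges logarithmically \citep{Woo,IH}. \citet{CC} showed that an unknown irregular signal can slow down the estimation of its shift.

In this work, the model of \citet{MV} is analyzed when singularities are present. The main results concern $d=2$. Each singularity $z$ of the direction of a field $g$ is estimated with an asymptotically normal error of order $(n\log n)^{-1/2}$. For errors independent of the covariates, with Fisher information $\mathcal I$, the optimal asymptotic covariance matrix is
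\begin{equation}\label{bound}
\frac{2\beta}{\beta-1}\,\frac{|\det A|}{\pi\,\mathcal I f(z)}\,(A^TA)^{-1},
\end{equation}
where $f$ is the design density and $A$ is the Jacobian matrix of $g$ at $z$. Thus, the smoothness of the nuisance function has no effect on the rate, but it determines the constant. Minimax rates are also obtained for the singular set in higher dimensions and for the regression function. All the estimators rest on one change in the usual construction: the angle of a polynomial field is fitted directly, instead of being computed after two separate fits.

Section \ref{sec:model} describes the model. Section \ref{sec:sc} shows the limits of sine--cosine smoothing. Sections \ref{sec:reg} and \ref{sec:set} deal with the regression function and the singular set, and Section \ref{sec:eff} with efficiency in the plane. An explicit example is given in Section \ref{sec:ex}. All proofs are collected in the Appendix.

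\section{A circular regression model with singularities}\label{sec:model}

Let $D=[0,1]^d$, with $d\ge2$. The observations $(X_i,\Theta_i)$ satisfy
\begin{equation}\label{model}
\Theta_i=[m(X_i)+\varepsilon_i]\ (\mathrm{mod}\ 2\pi),\qquad i=1,\dots,n,
\end{equation}
where the pairs $(X_i,\varepsilon_i)$ are independent copies of $(X,\varepsilon)$. Identifying $\mathbb C$ with $\R^2$, the regression function is taken to be
\[
m=\arg g=\mbox{atan2}(\im g,\re g),\qquad g:\R^d\to\mathbb C,
\]
with $\arg0=0$. The following assumptions are used, with a known constant $L\ge2$.

\begin{enumerate}
\item[(A1)] $X$ has a density $f$ on $D$, with $1/L\le f\le L$. Moreover, $\E[\sin\varepsilon\mid X=x]=0$ and $\ell(x)=\E[\cos\varepsilon\mid X=x]\ge1/L$.
\item[(A2)] $\varepsilon$ is independent of $X$ and has a positive, three times continuously differentiable density $q$ on the circle. Its Fisher information is $\mathcal I=\int q'^2/q$.
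\end{enumerate}

Assumption (A1) is in force throughout. It requires no smoothness of $f$ or $\ell$. Assumption (A2) is needed only for the lower bounds, which hold even if $f$ and $q$ are known.

For $\beta>1$, let $p_\beta=\lceil\beta\rceil-1$. The norm $\|g\|_\beta$ is the maximum of the supremum norms of the partial derivatives of order at most $p_\beta$ and of the $(\beta-p_\beta)$-H\"older constants of those of order $p_\beta$. The $2\times d$ Jacobian matrix is denoted by $g'(x)$, and the smaller of its two singular values by $\smin(g'(x))$. Two classes of fields are considered:
\begin{align*}
\cG(\beta,L)&=\{\|g\|_\beta\le L,\ \ |g|+\smin(g')\ge1/L\text{ on }D,\ \ |g|\ge1/L\text{ on }\partial D\},\\
\cF(\beta,L)&=\Big\{\|g\|_\beta\le L,\ \ \int_D|g|^{-2d/(d+2)}\le L\Big\}.
\end{align*}
For $g\in\cG(\beta,L)$, the \emph{singular set} $\Sigma_g=\{x\in D:g(x)=0\}$ is empty or a compact manifold of dimension $d-2$. It is the set of discontinuities of $e^{\ii m}$, so it is identifiable although $|g|$ is not. When $d=2$, the \emph{index} of $z\in\Sigma_g$ is the sign of $\det g'(z)$, which gives the sense in which $m$ turns around $z$.

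The second class is much wider. By (\ref{vol}) below, $\cG(\beta,L)\subset\cF(\beta,L')$ for some $L'$. Also, since $2d/(d+2)<2$, Fubini's theorem shows that for \emph{any} $g$ with $\|g\|_\beta<\infty$ and almost every constant $w\in\mathbb C$, the field $g-w$ belongs to some $\cF(\beta,L)$.

Under (A2), the sine and cosine regression functions are $\ell\sin m$ and $\ell\cos m$, with $\ell$ constant. Requiring them to be smooth on $D$ therefore excludes all singularities. This is a real restriction. Model M1 in the simulations of \citet{MV} has $m=\mbox{atan2}(6x_1^5-2x_1^3-1,-2x_2^5-3x_2-1)$, and changing its last constant to $+1$ already creates one.

In what follows, $u_g=e^{\ii\arg g}$, $B(x,r)$ is the closed ball of center $x$ and radius $r$, and $\|\cdot\|_B$ is the norm of $L^2(B)$. The risk of an estimator of $m$ is
\[
\mathcal R(\hat m,g)=\E\int_D\{1-\cos[\hat m(x)-m(x)]\}\,dx=\tfrac12\E\|e^{\ii\hat m}-u_g\|_D^2 .
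\]
The Hausdorff distance is denoted by $\Haus$. It is set to $0$ if both sets are empty and to $\sqrt d$ if only one is. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$, nor on $g$ within the class considered.

\section{Estimators and their properties}

\subsection{Sine--cosine smoothers}\label{sec:sc}

Let $K$ be a spherically symmetric Lipschitz density with compact support. Let $w_i(x)$ be the local polynomial weights of degree $p\ge0$, with kernel $K$ and bandwidth matrix $hI_d$. The estimator of \citet{MV} is $\hat m_h(x;p)=\arg\sum_iw_i(x)e^{\ii\Theta_i}$. Its pointwise behavior away from $\Sigma_g$ is not affected by the singularities, but its global risk is.

\begin{prop}\label{prop}
Assume (A1) and (A2), with $f$ uniform. For every $K$ and $p$, there is a field $g$, belonging for each $\beta>1$ to some $\cG(\beta,L)$, such that
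\[
\liminf_{n\to\infty}n^{2/(d+2)}\,\mathcal R[\hat m_h(\cdot\,;p),g]>0
\]
for every deterministic sequence with $h\to0$ and $nh^d\to\infty$.
\end{prop}

This is the rate for Lipschitz functions, and neither more smoothness nor a higher degree improves it. The estimators below minimize instead the cosine criterion
\[
\mathcal C_B(G)=\sum_{i:X_i\in B}\{1-\cos[\Theta_i-\arg G(X_i)]\}
\]
over polynomial or piecewise polynomial fields $G$. The angle of such a field can reproduce a singularity.

\subsection{Estimation of the regression function}\label{sec:reg}

Fix an integer $p\ge1$. A \emph{tree} $\mathcal T$ is a finite set of dyadic subcubes of $D$ that contains $D$ and the parent of each of its other members. A cube $Q$ has center $x_Q$ and side $h_Q$. Consider the fields
\begin{equation}\label{tree}
G(x)=\sum_{Q\in\mathcal T:\,x\in Q}h_Q^{\,b}\,\nu_Q\Big(\frac{x-x_Q}{h_Q}\Big),\qquad {\rm pen}(G)=\lambda\sum_{Q\in\mathcal T}(1+|\nu_Q|).
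\end{equation}
Here $b\in(0,p+1]$ is a multiple of $1/\log n$, each $\nu_Q$ is a polynomial of degree at most $p$ with coefficients in $\Z+\ii\Z$, and $|\nu_Q|$ is the sum of their moduli. Let $\hat G$ minimize $\mathcal C_D(G)+{\rm pen}(G)$ over $b$, $\mathcal T$ and the $\nu_Q$, and put $\hat m=\arg\hat G$. This combines complexity regularization \citep{Bar} with tree coding in the spirit of \citet{CDDD}.

\begin{theorem}\label{th:reg}
Assume (A1). There is $\lambda_0=\lambda_0(d,p)$ such that, for each fixed $\lambda\ge\lambda_0L$, every $\beta\in(1,p+1]$ and every $L'\ge2$,
\[
\sup_{g\in\cF(\beta,L')}\mathcal R(\hat m,g)\le Cn^{-2\beta/(2\beta+d)},\qquad n\ge3 .
\]
If (A2) also holds, the minimax risks over $\cF(\beta,L')$ and $\cG(\beta,L')$ are at least $cn^{-2\beta/(2\beta+d)}$ for large $n$.
\end{theorem}

\begin{rem}
The estimator uses neither $\beta$ nor $L'$. Its rate is the one for smooth real-valued regression, so the singularities do not cost even a logarithmic factor.
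\end{rem}

\subsection{Estimation of the singular set}\label{sec:set}

Take $h=n^{-1/(2\beta+d-2)}$. Let $x_j$ run over the points of $(h/\sqrt d)\Z^d$ for which $B_j=B(x_j,3h)\subset D$. Let $\mathcal P_j$ be the finite set of polynomials $P$ in $x-x_j$, of degree at most $p_\beta$, whose coefficients lie in $n^{-1}(\Z+\ii\Z)$ and have modulus at most $2L$, and which satisfy $|P(x_j)|+\smin(P'(x_j))\ge1/(2L)$. Define
\begin{equation}\label{set}
\hat P_j\in\mathop{\rm argmin}_{P\in\mathcal P_j}\mathcal C_{B_j}(P),\qquad
\hat\Sigma=\bigcup_j\{x\in B(x_j,2h):\hat P_j(x)=0\}.
\end{equation}

\begin{theorem}\label{th:set}
Assume (A1), and let $r_n(\beta)=n^{-\beta/(2\beta+d-2)}$. There is $C_0$ such that, for large $n$,
\[
\sup_{g\in\cG(\beta,L)}{\rm P}\big[\Haus(\hat\Sigma,\Sigma_g)>C_0r_n(\beta)\big]\le n^{-3}.
\]
Suppose also that $d\ge3$, that (A2) holds, and that $\Sigma_{g_0}\ne\emptyset$ for some $g_0\in\cG(\beta,L_0)$ with $L_0<L$. Then, with the infimum taken over all estimators,
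\[
\inf_{\tilde\Sigma}\sup_{g\in\cG(\beta,L)}\E\Haus(\tilde\Sigma,\Sigma_g)\asymp n^{-\beta/(2\beta+d-2)} .
\]
\end{theorem}

\begin{rem}
Hausdorff loss is a supremum loss, and such losses usually cost a power of $\log n$. Here, moving the singular set by $t$ changes $m$ by about $t/r$ at distance $r$. In codimension two, the square of this change has a logarithmically divergent integral. The two logarithms cancel exactly.
\end{rem}

\begin{rem}
The method of \citet{Lep} removes the need to know $\beta\in[\beta_0,\beta_1]\subset(1,\infty)$. Compute $\hat\Sigma_b$, with $2dL$ in place of $L$, for $b$ on a grid of this interval that starts at $\beta_0$ and has mesh $1/\log n$. The constants in the proof are uniform in $b$, and $\cG(\beta,L)\subset\cG(b,2dL)$ for $b\le\beta$. Select the largest $b$ such that $\Haus(\hat\Sigma_b,\hat\Sigma_{b'})\le2C_0r_n(b')$ for all grid values $b'\le b$. With probability at least $1-n^{-2}$, the largest grid value $b_*\le\beta$ passes this test, and the error is at most $3C_0r_n(b_*)\le Cr_n(\beta)$.
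\end{rem}

\subsection{Efficient localization in the plane}\label{sec:eff}

For $d=2$, Theorem \ref{th:set} gives the rate $n^{-1/2}$, which is not optimal. It is improved by a one-step correction in the manner of Le Cam, based on a score function $\psi$.

\begin{enumerate}
\item[(A3)] $\psi$ is $2\pi$-periodic and twice continuously differentiable, and $\E[\psi(\varepsilon)\mid X=x]=0$. The functions $f$, $\tau(x)=\E[\psi'(\varepsilon)\mid X=x]$ and $\omega(x)=\E[\psi^2(\varepsilon)\mid X=x]$ are continuous and positive on $D$.
\end{enumerate}

For $\psi=\sin$, one has $\tau=\ell$, and $\omega/(\tau^2f)$ is the factor in the asymptotic variances of \citet{MV}. Under (A2), the choice $\psi=-q'/q$ gives $\tau=\omega=\mathcal I$.

Let $n_0=\lfloor n/\log n\rfloor$ and $h=n_0^{-1/(2\beta)}$. Compute (\ref{set}) from the first $n_0$ observations, and keep a maximal subset of $\hat\Sigma$ whose points are at least $h$ apart. Each retained point $\tilde z$ was obtained as a zero of a fitted polynomial $P$. Its index is estimated by the sign of $\det P'(\tilde z)$. Put
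\[
v=\nabla\arg P,\qquad R_i=\Theta_i-\arg P(X_i),\qquad r_-=n^{-1/2}\log n,\qquad r_+=h/\log n .
\]
Writing $v_i=v(X_i)$ and summing over those $i>n_0$ with $r_-\le|X_i-\tilde z|\le r_+$, define
\[
S=\sum\psi(R_i)v_i,\qquad J=\sum\psi'(R_i)v_iv_i^T,\qquad\Omega=\sum\psi^2(R_i)v_iv_i^T .
\]
The reported point is $\tilde z-J^{-1}S$. The correction is omitted if $J$ is singular or $|J^{-1}S|>r_-$. For $z\in\Sigma_g$, let $\hat z$ be the reported point nearest to $z$, or the center of $D$ if none is reported. Finally, set
\[
V_\beta=\frac{2\beta}{\beta-1}\,\frac{\omega(z)}{\pi\tau^2(z)f(z)}\,|\det A|\,(A^TA)^{-1},\qquad A=g'(z).
\]

\begin{theorem}\label{th:clt}
Let $d=2$ and assume (A1) and (A3). For large $n$ and every $g\in\cG(\beta,L)$, with probability at least $1-n^{-2}$, the map $z\mapsto\hat z$ is a bijection from $\Sigma_g$ onto the reported points and all indices are correctly estimated. Moreover, uniformly in $g\in\cG(\beta,L)$ and $z\in\Sigma_g$,
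\begin{gather*}
\sqrt{n\log n}\;V_\beta^{-1/2}(\hat z-z)\xrightarrow{d}N(0,I_2),\qquad
n\log n\,\E[(\hat z-z)(\hat z-z)^T]-V_\beta\to0,\\
(\hat z-z)^TJ\Omega^{-1}J(\hat z-z)\xrightarrow{d}\chi^2_2 .
\end{gather*}
\end{theorem}

The last limit provides confidence ellipses with uniform asymptotic coverage. The next result shows that the rate and the constant are both optimal.

\begin{theorem}\label{th:lam}
Let $d=2$ and assume (A1) and (A2), with $f$ continuous. Let $g_0\in\cG(\beta,L_0)$ with $L_0<L$, let $z_0\in\Sigma_{g_0}$, and let $V_\beta^*$ be the matrix (\ref{bound}) at $(g_0,z_0)$. For small $\eta>0$ and $g$ in $\mathcal N_\eta=\{g:\|g-g_0\|_\beta<\eta\}$, denote by $z(g)$ the unique zero of $g$ near $z_0$.
\begin{enumerate}
\item[(i)] For every sequence of estimators $T_n$ and every $a\in\R^2$,
\begin{align*}
\liminf_{n\to\infty}\sup_{g\in\mathcal N_\eta}n\log n\,\E|T_n-z(g)|^2&\ge\tr V_\beta^*,\\
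\liminf_{n\to\infty}\sup_{g\in\mathcal N_\eta}n\log n\,\E\{a^T[T_n-z(g)]\}^2&\ge a^TV_\beta^*a .
\end{align*}
\item[(ii)] With $\psi=-q'/q$, the reported point nearest to $z_0$ attains these bounds. That is, equality holds when $\liminf_n$ is replaced by $\lim_{\eta\to0}\limsup_n$.
\item[(iii)] Let $a\ne0$, and suppose that $g_0$ also belongs to $\cG(\tilde\beta,L_0)$ for some $\tilde\beta>\beta$. No sequence of estimators attains the second bound for both $\beta$ and $\tilde\beta$.
\end{enumerate}
\end{theorem}

\begin{rem}
The constant has a simple reading. Every dyadic ring around $z$ carries the same information on its position. Rings smaller than $n^{-1/2}$ contain no data. On rings larger than $n^{-1/(2\beta)}$, a displacement of order $n^{-1/2}$ can be offset by a change of the field that is bounded in $\|\cdot\|_\beta$. The number of useful rings is thus proportional to $[1/2-1/(2\beta)]\log n$.
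\end{rem}

\section{An example: bearings with unknown deflection}\label{sec:ex}

Suppose that headings toward an unknown interior point $z$ are recorded at uniformly distributed sites of the unit square. Regarding the sites as complex numbers, let
\[
\Theta_i=[\arg(z-X_i)+\chi(X_i)+\varepsilon_i]\ (\mathrm{mod}\ 2\pi),
\]
where $\chi$ is an unknown deflection of smoothness $\beta$, due for instance to wind. The errors are von Mises with unknown concentration $\kappa$ and mean resultant length $\ell$. This is model (\ref{model}) with $g(x)=(z-x)e^{\ii\chi(x)}$ on $D$, so $A$ is a rotation. Here $-q'/q=\kappa\sin$ and $\mathcal I=\kappa\ell$. The estimator does not change when $\psi$ is multiplied by a constant, so $\psi=\sin$ attains the bound of Theorem \ref{th:lam} without knowledge of $\kappa$, and
\[
\sqrt{n\log n}\,(\hat z-z)\xrightarrow{d}N\Big(0,\frac{2\beta}{(\beta-1)\pi\kappa\ell}\,I_2\Big).
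\]
The limit does not depend on $\chi$. Allowing for all fields of smoothness $\beta=2$ doubles the variance obtained as $\beta\to\infty$.

\section*{Discussion}

Phase singularities arise in circular regression as soon as there are two covariates. They limit the accuracy of sine--cosine smoothing, but they do not change the minimax rate. They are in fact located more accurately than the regression function can be estimated at a regular point.

The results rely on $\ell$ staying away from zero near the singular set, as it does with identically distributed errors. They do not cover models, such as the projected normal one, in which the response becomes uniform there. The tuning parameters were chosen for the proofs, and no numerical study has been carried out. In particular, $\log(r_+/r_-)/\log n$ converges very slowly, so the radii would need calibration at moderate sample sizes. Exact constants for $d\ge3$, degenerate singularities and spatially dependent errors are left open.

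\section*{Appendix. Proofs}

Some elementary facts and two lemmas are given first. For any two fields,
\begin{equation}\label{unit}
|u_g-u_G|\le2\min(1,|g-G|/|g|).
\end{equation}
Suppose that $\|G\|_\beta\le L'$ on $B(x,1)$ and $\smin(G'(x))\ge1/L'$. Take orthonormal coordinates $(y,w)\in\R^2\times\R^{d-2}$, centered at $x$, in which $\ker G'(x)=\{y=0\}$. By the inverse function theorem, $(y,w)\mapsto(G(y,w),w)$ is bi-Lipschitz on a ball $B(x,\rho_0)$. Its image contains a ball of radius $c$ about $(G(x),0)$, on which the inverse has $\|\cdot\|_\beta\le C$. The constants depend only on $d,\beta,L'$. This has the following consequences.
\begin{enumerate}
\item[(I1)] If $|G(x)|\le c$, then $G$ has a zero within $C|G(x)|$ of $x$.
\item[(I2)] If $G(x)=0$, the zeros of $G$ near $x$ form a graph $\{(\zeta(w),w):|w|\le c\}$, with $\zeta(0)=0$ and $\|\zeta\|_\beta\le C$. For $d=2$, $c|y|\le|G(x+y)|\le C|y|$ when $|y|\le\rho_0$.
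\end{enumerate}
Also, for $g\in\cG(\beta,L)$, $x\in D$, $\rho\le c$ and $t>0$,
\begin{equation}\label{vol}
{\rm vol}\{x'\in B(x,\rho):|g(x')|\le t\}\le Ct^2\rho^{d-2}.
\end{equation}
Indeed, either $\smin(g'(x))\ge1/(2L)$ and the above change of variables applies, or $|g|\ge1/(4L)$ on the ball and the bound is trivial. Summing over the dyadic levels of $|g|$ and using (\ref{unit}) gives
\begin{equation}\label{up}
\|u_g-u_G\|^2_{B(x,\rho)}\le Ct^2\rho^{d-2}\log(1/t)\quad\text{if }|g-G|\le t\le1/2\text{ on }B(x,\rho).
\end{equation}

The first lemma is the usual bound for complexity regularization, written for the cosine criterion.

\begin{lemma}\label{erm}
Assume (A1). Let $\hat G$ minimize $\mathcal C_B+{\rm pen}$ over a countable family of fields, where ${\rm pen}\ge0$ and $\sum_Ge^{-{\rm pen}(G)/(3L)}\le N$ for some $N\ge1$. For each fixed member $G_0$ and each $s>0$, with probability at least $1-2e^{-s}$,
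\[
n\|u_{\hat G}-u_g\|_B^2\le C\big[n\|u_{G_0}-u_g\|_B^2+{\rm pen}(G_0)+\log N+s\big].
\]
\end{lemma}

\begin{proof}
The difference $Z(G)=\mathcal C_B(G)-\mathcal C_B(g)$ is the sum of the independent variables $1_{\{X_i\in B\}}\re[e^{-\ii\Theta_i}(u_g-u_G)(X_i)]$, which are bounded by $2$. Since $\E[e^{\ii\Theta}\mid X]=\ell u_g$, their mean is $e(G)=\frac12\int_B\ell f|u_G-u_g|^2$. Their second moment is at most $2Le(G)$. By Bernstein's inequality, each of $\pm[Z(G)-ne(G)]$ exceeds
\[
\sqrt{4Lne(G)y}+2y/3\le ne(G)/2+3Ly
\]
with probability at most $e^{-y}$. Apply the lower deviation bound to every $G$, with $y={\rm pen}(G)/(3L)+\log N+s$, and the upper one to $G_0$, with $y=s$. Outside an event of probability $2e^{-s}$,
\begin{align*}
ne(\hat G)/2&\le Z(\hat G)+{\rm pen}(\hat G)+3L(\log N+s)\\
&\le Z(G_0)+{\rm pen}(G_0)+3L(\log N+s)\\
&\le3ne(G_0)/2+{\rm pen}(G_0)+3L(\log N+2s).
\end{align*}
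It remains to use $L^{-2}\le\ell f\le L$.
\end{proof}

The second lemma is a converse to (\ref{up}). No choice of the rest of the field can hide a displacement of the singular set.

\begin{lemma}\label{sep}
Let $\|G_1\|_\beta,\|G_2\|_\beta\le L'$ on $B(z,1)$, with $G_1(z)=0$ and $\smin(G_1'(z))\ge1/L'$. There are $c,\rho_1>0$, depending only on $d,\beta,L'$, such that if $\rho\le\rho_1$, $\rho^\beta\le t\le\rho^{(\beta+1)/2}$ and $|G_2(z)|\ge t$, then
\[
\|u_{G_1}-u_{G_2}\|^2_{B(z,\rho)}\ge c\,t^2\rho^{d-2}\log(1/\rho).
\]
\end{lemma}

\begin{proof}
Let $U$ be a fixed bounded open set, and let $R$ be a polynomial of degree at most $2p_\beta$ whose largest coefficient has modulus $\|R\|$. By equivalence of norms, $\sup_U|R|\le C\|R\|$ and $\int_U|R|^2\ge c\|R\|^2$. Hence
\begin{equation}\label{poly}
|R|\ge c\|R\|\text{ on a subset of $U$ of measure at least }c .
\end{equation}

Use the coordinates and the graph given by (I2) for $G_1$ at $z$. Let $\eta>0$ be a small constant. The function $F(w)=G_2(\zeta(w),w)$ has $\|F\|_\beta\le C$ and $|F(0)|\ge t$. On $|w|\le\eta\rho$, it differs from its Taylor polynomial by at most $C(\eta\rho)^\beta\le C\eta^\beta t$. Apply (\ref{poly}) to this polynomial, rescaled to the unit ball. For small $\eta$, this gives $|F|\ge ct$ on a set $E\subset\{|w|\le\eta\rho\}$ of measure at least $c(\eta\rho)^{d-2}$, with $c$ independent of $\eta$. For $d=2$, $E$ is a single point of measure one.

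Fix $w\in E$. Let $\Gamma_k(y)=G_k(\zeta(w)+y,w)$ for $k=1,2$, and let $T_k$ be its Taylor polynomial of degree $p_\beta$ at $y=0$. Then $\Gamma_1(0)=0$, $\smin(\Gamma_1'(0))\ge c$ and $s=|\Gamma_2(0)|\ge ct$. Put
\[
W=\im(\Gamma_1\overline{\Gamma_2}),\qquad R=\im(T_1\overline{T_2}).
\]
The linear part of $R$ is $y\mapsto\im[\overline{\Gamma_2(0)}\,\Gamma_1'(0)y]$, which has norm at least $cs$. On a ring $r<|y|<2r$, with $t\le r\le\eta\rho$,
\[
|\Gamma_1|+|T_1|\le Cr,\qquad|\Gamma_2|\le C(s+r),\qquad|W-R|\le C(s+r)r^\beta .
\]
By (\ref{poly}), applied to $R(r\,\cdot)$, one has $|R|\ge csr$ on a part of the ring of area at least $cr^2$. On that part, since $|W|\le|\Gamma_1||\Gamma_2||u_{\Gamma_1}-u_{\Gamma_2}|$,
\[
|u_{\Gamma_1}-u_{\Gamma_2}|\ge\frac{cs}{s+r}-Cr^{\beta-1}\ge\frac{ct-C\eta^\beta t}{r}\ge\frac{ct}{2r},
\]
once $\eta$ is fixed small enough. Each such ring therefore contributes at least $ct^2$ to the integral in $y$. There are at least $\log_2(\eta\rho/t)\ge c\log(1/\rho)$ disjoint rings, and all lie in $B(z,\rho)$ for small $\eta$. Integrating over $w\in E$ completes the proof.
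\end{proof}

For the lower bounds, $\varphi$ is an infinitely differentiable function with $0\le\varphi\le1$, equal to one on $B(0,1/2)$ and to zero outside $B(0,1)$. Under (A2), a second-order expansion shows that the Kullback--Leibler divergence between two rotations of $q$ at angle $t$ is at most $C|e^{\ii t}-1|^2$. Hence the laws of the sample satisfy
\begin{equation}\label{kl}
{\rm KL}({\rm P}_G,{\rm P}_g)\le Cn\|u_G-u_g\|_D^2 .
\end{equation}
Fano's method is used in the form of \citet[Theorem 2.5]{Tsy}. Suppose that $N\ge2$, that the targets under ${\rm P}_0,\dots,{\rm P}_N$ are at mutual distance at least $2s$, and that ${\rm KL}({\rm P}_j,{\rm P}_0)\le(\log N)/10$ for all $j$. Then every estimator errs by at least $s$, with probability at least $c$, under some ${\rm P}_j$.

\begin{proof}[Proof of Proposition \ref{prop}]
Let $x_0$ be the center of $D$. For some $\gamma>0$ to be chosen, set
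\[
g(x)=2(|x-x_0|^2-1/16)+\ii\gamma(x_d-1/2)
\]
on $D$, and extend it smoothly with compact support. Its singular set is an interior sphere of dimension $d-2$ (two points if $d=2$). At each $z\in\Sigma_g$, take orthonormal coordinates whose first two axes point along $z-x_0$ and the $d$th coordinate axis. Then $g'(z)y=y_1+\ii\gamma y_2$, so $g\in\cG(\beta,L)$ for large $L$. Write $U_\gamma(y)=(y_1+\ii\gamma y_2)/|y_1+\ii\gamma y_2|$.

Let $K_*$ be the equivalent kernel of the fit. It is $K$ times a polynomial, is spherically symmetric and has integral one. Fix $y=(y_1,y_2,0,\dots,0)$. The law of large numbers and dominated convergence give
\[
\sum_iw_i(z+hy)e^{\ii\Theta_i}\to\ell H_\gamma(y)\text{ in probability},\qquad H_\gamma=K_**U_\gamma .
\]
Let $K_1$ be the first marginal of $K_*$. Integrating first in $s_1$, and using that $K_*$ is Lipschitz and symmetric, one gets, as $\gamma\to0$,
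\[
\im H_\gamma(y)=\gamma\int\frac{K_*(y-s)\,s_2}{(s_1^2+\gamma^2s_2^2)^{1/2}}\,ds=2\gamma\log(1/\gamma)\,y_2K_1(y_1)+O(\gamma).
\]
Since $H_\gamma$ is bounded,
\[
y_1\im H_\gamma(y)-\gamma y_2\re H_\gamma(y)=2\gamma\log(1/\gamma)\,y_1y_2K_1(y_1)+O(\gamma).
\]
Choose $y$ with $y_1y_2K_1(y_1)\ne0$, and then $\gamma$ so small that this expression is not zero. By continuity, $H_\gamma$ is nonzero and not parallel to $U_\gamma$ on a bounded open set of values of $(y_1,y_2)$. For these values, the expected loss at $z+hy$ has a positive limit. The map $(z,y_1,y_2)\mapsto z+hy$ has Jacobian $h^2[1+O(h)]$, so Fatou's lemma gives $\mathcal R\ge ch^2$ for large $n$.

Now let $x\in[1/4,3/4]^d$. With probability tending to one, uniformly in $x$, the design satisfies $\sum w_i(x)=1$ and $\sum|w_i(x)|\le C$, with at most $Cnh^d$ nonzero weights. For such designs,
\[
1-\cos[\hat m_h(x;p)-m(x)]\ge\tfrac12\sin^2[\hat m_h(x;p)-m(x)]\ge c\Big\{\sum_iw_i(x)\sin[\Theta_i-m(x)]\Big\}^2 .
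\]
Since $\inf_t{\rm Var}[\sin(\varepsilon+t)]>0$, the conditional mean of the right side is at least $c\sum w_i^2(x)\ge c/(nh^d)$. Thus $\mathcal R\ge c\max\{h^2,1/(nh^d)\}\ge cn^{-2/(d+2)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:reg}]
There are at most $2^{2^dk}$ trees with $k$ cubes. For a fixed $b$, the sum in Lemma \ref{erm} is therefore at most $\sum_{k\ge1}[2^{2^d}\sum_\nu e^{-\lambda_0(1+|\nu|)/3}]^k$, which is at most one for large $\lambda_0$. So the lemma applies with $N=(p+1)\log n$.

Put $h_0=n^{-1/(2\beta+d)}$ and $\alpha=2d/(d+2)$. Note that $1-\alpha/2=\alpha/d$. Build $\mathcal T$ from $D$ by splitting a cube $Q$ into its $2^d$ children whenever
\[
h_Q>h_0\big(h_Q+\sup_Q|g|\big)^{\alpha/d}.
\]
A split cube has $h_Q>h_0^{2/\alpha}\ge1/n$, so the construction stops. Every split cube containing $x$ has $h_Q>h_0|g(x)|^{\alpha/d}$. The number of split cubes is thus
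\[
\int_D\sum_{Q\ni x,\ Q\text{ split}}h_Q^{-d}\,dx\le2h_0^{-d}\int_D|g|^{-\alpha}\le Ch_0^{-d},
\]
and $\mathcal T$ has at most $Ch_0^{-d}$ members.

Let $b$ be the largest admissible value not exceeding $\beta$. Then $h_Q^\beta\le h_Q^b\le Ch_Q^\beta$ on $\mathcal T$. Define the $\nu_Q$ from the root downwards, as follows. Subtract the terms of (\ref{tree}) due to the ancestors of $Q$ from the Taylor polynomial of $g$ at $x_Q$. Write the difference in the variable $(x-x_Q)/h_Q$, divide it by $h_Q^b$, and round its coefficients to obtain $\nu_Q$. The partial sum down to $Q$ is then within $Ch_Q^b$ of $g$ on $Q$. The same holds for the parent of $Q$, so $|\nu_Q|\le C$ by equivalence of norms. The resulting field $G_0$ has ${\rm pen}(G_0)\le Ch_0^{-d}$, and $|G_0-g|\le Ch_Q^\beta$ on each unsplit cube $Q$.

Let $x$ lie in an unsplit cube $Q$, so that $h_Q\le Ch_0(h_Q+|g(x)|)^{\alpha/d}$. If $|g(x)|\ge h_Q$, then (\ref{unit}) gives
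\[
|u_{G_0}-u_g|^2(x)\le Ch_0^{2\beta}|g(x)|^{2\alpha\beta/d-2}\le Ch_0^{2\beta}|g(x)|^{-\alpha},
\]
because $g$ is bounded and $2\alpha\beta/d-2\ge-\alpha$. If $|g(x)|<h_Q$, then $h_Q^\alpha\le Ch_0^2$. As $\alpha<2$, (\ref{unit}) now gives
\[
|u_{G_0}-u_g|^2(x)\le C(h_Q^\beta/|g(x)|)^\alpha\le Ch_0^{2\beta}|g(x)|^{-\alpha}.
\]
Hence $n\|u_{G_0}-u_g\|_D^2\le Cnh_0^{2\beta}=Ch_0^{-d}$. The upper bound follows by integrating the tail bound of Lemma \ref{erm}.

The lower bound is standard. Place $k\asymp h_0^{-d}$ disjoint balls $B(x_j,h_0)$ in $D$, and set
\[
g_\xi=1+\ii\eta h_0^\beta\sum_j\xi_j\varphi[(\cdot-x_j)/h_0],\qquad\xi\in\{0,1\}^k.
\]
For small $\eta$, these fields lie in both classes, and $\|u_{g_\xi}-u_{g_{\xi'}}\|_D^2\asymp\eta^2h_0^{2\beta+d}\sum_j|\xi_j-\xi_j'|$. The Varshamov--Gilbert bound provides $\xi=0$ and at least $2^{k/8}$ other vectors at mutual Hamming distance at least $k/8$. By (\ref{kl}), the divergences are at most $C\eta^2k$, and Fano's method applies for small $\eta$.
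\end{proof}

\begin{proof}[Proof of Theorem \ref{th:set}]
For large $n$, rounding the Taylor polynomial of $g$ at $x_j$ gives a member $P$ of $\mathcal P_j$ with $|P-g|\le Ch^\beta$ on $B_j$. Since $nh^{2\beta+d-2}=1$, (\ref{up}) yields $n\|u_P-u_g\|_{B_j}^2\le C\log n$. Each $\mathcal P_j$ has at most $n^C$ members, and there are at most $Cn$ centers. Apply Lemma \ref{erm} with zero penalty and $s=5\log n$. With probability at least $1-n^{-3}$,
\begin{equation}\label{event}
\|u_{\hat P_j}-u_g\|^2_{B_j}\le C_1(\log n)/n\quad\text{for all }j.
\end{equation}
With $\rho=h$ and $t=\Lambda h^\beta$, the lower bound in Lemma \ref{sep} is $c\Lambda^2(\log n)/n$. Fix $\Lambda\ge1$ with $c\Lambda^2>C_1$. The condition $t\le h^{(\beta+1)/2}$ holds for large $n$. Assume (\ref{event}) from now on.

Let $z\in\Sigma_g$. It is at distance at least $c$ from $\partial D$, so $|z-x_j|\le h$ for some $j$, and $B(z,h)\subset B_j$. Lemma \ref{sep}, with $G_1=g$ and $G_2=\hat P_j$, forces $|\hat P_j(z)|<\Lambda h^\beta$. Then $|\hat P_j(x_j)|\le Ch$, and the definition of $\mathcal P_j$ gives $\smin(\hat P_j'(z))\ge1/(4L)$. By (I1), $\hat P_j$ has a zero within $Ch^\beta$ of $z$. This zero lies in $B(x_j,2h)$, and hence in $\hat\Sigma$.

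Conversely, let $z\in B(x_j,2h)$ be a zero of $\hat P_j$. Again $\smin(\hat P_j'(z))\ge1/(4L)$ and $B(z,h)\subset B_j$. Lemma \ref{sep}, with the roles exchanged, forces $|g(z)|<\Lambda h^\beta$. Thus $\smin(g'(z))\ge1/(2L)$, and (I1) provides a point of $\Sigma_g$ within $Ch^\beta$ of $z$. As $h^\beta=r_n(\beta)$, the first claim follows. It implies the upper bound in expectation.

For the lower bound, (I2) provides $N\ge ch^{-(d-2)}$ points $z_j\in\Sigma_{g_0}$ at mutual distance greater than $2h$. Set $g_j=g_0+\eta h^\beta\varphi[(\cdot-z_j)/h]$. Since $\|g_j-g_0\|_\beta\le C\eta$ and $L_0<L$, these fields belong to $\cG(\beta,L)$ for small $\eta$. If $k\in\{0,\dots,N\}$ and $k\ne j$, then $z_j\in\Sigma_{g_k}$, whereas $|g_j(z_j)|=\eta h^\beta$. As $g_j$ is Lipschitz, $\Haus(\Sigma_{g_j},\Sigma_{g_k})\ge c\eta h^\beta$. By (\ref{up}) and (\ref{kl}), ${\rm KL}({\rm P}_{g_j},{\rm P}_{g_0})\le C\eta^2\log n$ for large $n$. For $d\ge3$ one has $\log N\ge c\log n$, so Fano's method applies for small $\eta$.
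\end{proof}

The last two proofs use the following computation. For an invertible $2\times2$ matrix $A$, let
\[
v_A(y)=\nabla\arg(Ay)=\det A\,(-y_2,y_1)^T/|Ay|^2 .
\]
Then, for $0<r_1<r_2$,
\begin{equation}\label{info}
\int_{r_1\le|y|\le r_2}v_Av_A^T\,dy=M(A)\log\frac{r_2}{r_1},\qquad M(A)=\frac{\pi A^TA}{|\det A|}.
\end{equation}
To see this, rotate the axes so that $A^TA={\rm diag}(a_1,a_2)$ and pass to polar coordinates. The off-diagonal entries vanish by symmetry. The diagonal ones follow by differentiating $\int_0^{2\pi}(a_1\cos^2t+a_2\sin^2t)^{-1}dt=2\pi(a_1a_2)^{-1/2}$ with respect to $a_2$ and $a_1$. Below, $c_\beta=(\beta-1)/(2\beta)$.

\begin{proof}[Proof of Theorem \ref{th:clt}]
The first $n_0$ observations satisfy (\ref{event}), with $n_0$ in place of $n$, with probability at least $1-n_0^{-3}\ge1-n^{-2}$. Since $\hat z$ is bounded, the complementary event is negligible in all the limits. Condition on a first subsample satisfying (\ref{event}). All bounds below are uniform in that subsample, in $g$ and in $z$.

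By the previous proof, $\Haus(\hat\Sigma,\Sigma_g)\le Ch^\beta=Cn_0^{-1/2}$. By (I2), the zeros of $g$ are at least $\rho_0$ apart. Hence exactly one point $\tilde z$ is retained near each $z\in\Sigma_g$, and there are no others. The corrections have length at most $r_-$, so $z\mapsto\hat z$ is a bijection. Put
\[
\delta=\tilde z-z,\qquad\eta_n=\frac{\log n}{\sqrt n\,h},\qquad\tilde A=P'(\tilde z).
\]
Then $|\delta|^2\le C(\log n)/n$, so $|\delta|/r_-\to0$. Also, $|\delta|/h+h^{\beta-1}\le C\eta_n$, and $\eta_n\le n^{-c}$ for large $n$.

\emph{Step 1: the shape of the singularity.} For $0<|y|\le h/2$, let $e(y)=u_P(\tilde z+y)\overline{u_g(z+y)}$. The claim is that
\begin{equation}\label{shape}
|e(y)-1|\le C\eta_n .
\end{equation}
By (I2), $|P(\tilde z+y)|$ and $|g(z+y)|$ both lie between $c|y|$ and $C|y|$. On the ring $h/4\le|y|\le h/2$, (\ref{unit}) gives $|u_g(z+y)-u_g(\tilde z+y)|\le C|\delta|/h$. Together with (\ref{event}), this shows that the root mean square of $|e-1|$ on that ring is at most $C\eta_n$.

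Let $T$ be the Taylor polynomial of $g(z+\cdot)$, and let $R(y)=\im[P(\tilde z+y)\overline{T(y)}]$. Then
\begin{equation}\label{wedge}
R(y)=|P(\tilde z+y)|\,|g(z+y)|\im e(y)+O(|y|^{\beta+1}).
\end{equation}
So the root mean square of $R$ on the ring is at most $C\eta_nh^2$, and the same bound holds for the coefficients of $R(h\,\cdot)$. Both factors in $R$ vanish at $y=0$, so $R$ has no terms of degree less than two. It follows that $|R(y)|\le C\eta_n|y|^2$ for $|y|\le h/2$. By (\ref{wedge}), $|\im e|\le C\eta_n$ on the whole punctured disc. This set is connected, and $e$ is continuous, has modulus one and is close to $1$ at some point. This proves (\ref{shape}).

Letting $y\to0$ along rays shows that $\tilde AA^{-1}$ changes the direction of every vector by $O(\eta_n)$. This matrix and its inverse are bounded. Testing on $(1,0)$, $(0,1)$ and $(1,1)$ shows that it is within $O(\eta_n)$ of a positive multiple of $I_2$. Therefore the index is correct and $M(\tilde A)=M(A)+o(1)$.

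\emph{Step 2: expansion of the score.} Let $\mathcal A=\{x:r_-\le|x-\tilde z|\le r_+\}$ and $r=|x-\tilde z|$. Near $\tilde z$, the first and second derivatives of $\arg P$ are $O(1/r)$ and $O(1/r^2)$. For $x\in\mathcal A$, (\ref{shape}) with $y=x-z$ gives $m(x)=\arg P(x+\delta)+O(\eta_n)$ modulo $2\pi$. Hence $R_i=\varepsilon_i+\Delta(X_i)$ modulo $2\pi$, where
\[
\Delta(x)=v(x)^T\delta+O(|\delta|^2/r^2+\eta_n),\qquad\sup_{\mathcal A}|\Delta|\to0 .
\]
Expanding $\psi(\varepsilon_i)$ about $R_i$ yields
\begin{equation}\label{score}
S=J\delta+S_0+S_1,\qquad S_0=\sum\psi(\varepsilon_i)v_i,\qquad|S_1|\le C\sum\Big(\frac{|\delta|^2}{r_i^3}+\frac{\eta_n}{r_i}\Big),
\end{equation}
where $r_i=|X_i-\tilde z|$. The last sum has mean at most $Cn(|\delta|^2/r_-+\eta_nr_+)\le C\sqrt n$. Its variance is at most $Cn(|\delta|^4/r_-^4+\eta_n^2\log n)=o(n)$. Thus $\E|S_1|^2\le Cn$.

\emph{Step 3: limits.} One has $v(\tilde z+y)=v_{\tilde A}(y)+O(1)$ and $\log(r_+/r_-)=[c_\beta+o(1)]\log n$. By (\ref{info}) and (A3),
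\begin{align*}
\E J&=n\log n\,[J_0+o(1)],&J_0&=c_\beta\tau(z)f(z)M(A),\\
\E\Omega&=n\log n\,[\Omega_0+o(1)],&\Omega_0&=c_\beta\omega(z)f(z)M(A).
\end{align*}
Likewise, $\E S_0=0$ and ${\rm Cov}(S_0)=n\log n\,[\Omega_0+o(1)]$. In each entry of $J$ and $\Omega$, the summands are bounded by $Cr_-^{-2}=Cn/\log^2n$, and the total variance is at most $Cn^2/\log^2n$. By Bernstein's inequality, both matrices are within $n$ of their means, except on an event $\mathcal E_1$ of probability at most $Ce^{-c\log^2n}$.

Let $Y_n=-J_0^{-1}S_0/\sqrt{n\log n}$. Its summands are centered and bounded by $C(\log n)^{-3/2}$, and its covariance is $J_0^{-1}\Omega_0J_0^{-1}+o(1)=V_\beta+o(1)$. So $V_\beta^{-1/2}Y_n$ converges to $N(0,I_2)$ by Lindeberg's theorem, and $\E|Y_n|^4\le C$.

Let $\mathcal E_2$ be the event that $\mathcal E_1$ does not occur and the correction is omitted. By (\ref{score}), this requires $|S_0+S_1|\ge cr_-n\log n$. Chebyshev's inequality then gives ${\rm P}(\mathcal E_2)\le C/\log^3n$. The quantity $n\log n\,|\hat z-z|^2$ is at most $C\log^3n$ on $\mathcal E_1$ and at most $C\log^2n$ on $\mathcal E_2$. Hence both events contribute $o(1)$ to its mean, and also to $\E|Y_n|^2$. Outside them, (\ref{score}) gives $\hat z-z=-J^{-1}(S_0+S_1)$. Consequently,
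\[
\E\big|\sqrt{n\log n}\,(\hat z-z)-Y_n\big|^2\to0,
\]
which proves the first two limits. The third follows because $J\Omega^{-1}J/(n\log n)-V_\beta^{-1}\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lam}]
For small $\eta$, $\mathcal N_\eta\subset\cG(\beta,L)$, and the matrix (\ref{bound}) at $(g,z(g))$ is continuous in $g$. So (ii) follows from (i) and Theorem \ref{th:clt}.

To prove (i), put $A=g_0'(z_0)$, $\rho=n^{-1/(2\beta)}$ and $s_n=n^{-1/2}(\log n)^{-1/4}$. For $|\theta|<s_n$, define
\[
g_\theta(x)=g_0(x)-g_0(z_0+\theta)\,\varphi[(x-z_0)/\rho].
\]
Then $\|g_\theta-g_0\|_\beta\le Cs_n\rho^{-\beta}=C(\log n)^{-1/4}$. For large $n$, therefore, $g_\theta\in\mathcal N_\eta$ and $z(g_\theta)=z_0+\theta$.

Fix $w\in\R^2$ and take $\theta=w/\sqrt{n\log n}$, so that $|\theta|/s_n\to0$. Write $y_i=X_i-z_0$ and $\varphi_i=\varphi(y_i/\rho)$. Since $ns_n^2\to0$, with probability tending to one all $|y_i|\ge s_n$. On that event, the angle between $g_\theta(X_i)$ and $g_0(X_i)$ is
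\[
\Delta_i=-\varphi_i\big[v_A(y_i)^T\theta+o(|\theta|/|y_i|)\big],
\]
uniformly in $i$. In particular, $\max_i|\Delta_i|\to0$. Consider
\[
\Gamma_n=\frac1{n\log n}\sum_{i:|y_i|\ge s_n}\varphi_i^2\,v_A(y_i)v_A(y_i)^T .
\]
By (\ref{info}), its mean tends to $\Gamma=c_\beta f(z_0)M(A)$. Its entries have variance at most $Cns_n^{-2}/(n\log n)^2\to0$. So $\Gamma_n\to\Gamma$ in probability. Since $|v_A(y)|\ge c/|y|$, the squares of the remainders in the $\Delta_i$ add up to $o_{\rm P}(1)$, and $\sum\Delta_i^2\to w^T\Gamma w$ in probability.

Under $g_0$, with $\psi=-q'/q$, the log-likelihood ratio is
\[
\sum_i\log\frac{q(\varepsilon_i-\Delta_i)}{q(\varepsilon_i)}=\sum_i\big[\psi(\varepsilon_i)\Delta_i-\tfrac12\psi'(\varepsilon_i)\Delta_i^2+O(|\Delta_i|^3)\big].
\]
Condition on the design and use $\E\psi(\varepsilon)=0$ and $\E\psi^2(\varepsilon)=\E\psi'(\varepsilon)=\mathcal I$. By Chebyshev's inequality, this expression equals
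\[
w^TZ_n-\tfrac12\mathcal I\,w^T\Gamma w+o_{\rm P}(1),\qquad Z_n=-\frac1{\sqrt{n\log n}}\sum_i\varphi_i\psi(\varepsilon_i)v_A(y_i).
\]
By Lindeberg's theorem, $Z_n\xrightarrow{d}N(0,\mathcal I\Gamma)$. The family is thus locally asymptotically normal in $w$, with information $\mathcal I\Gamma=(V_\beta^*)^{-1}$. The range of $w$ is a ball of radius $(\log n)^{1/4}$.

The following theorem of \citet{Haj} now applies; see also \citet[Theorem II.12.1]{IH}. Suppose that a family, indexed by $w$ in balls increasing to $\R^k$, is locally asymptotically normal at zero with information $V^{-1}$. Then $\liminf_n\sup_w\E|\hat w_n-w|^2\ge\tr V$ for all estimators $\hat w_n$. If $k=1$ and $\limsup_n\sup_w\E(\hat w_n-w)^2\le V$, then $\hat w_n\xrightarrow{d}N(0,V)$ under $w=0$.

Taking $\hat w_n=\sqrt{n\log n}\,(T_n-z_0)$ gives the first bound in (i). For $a\ne0$, restrict the family to the line $w=tV_\beta^*a/(a^TV_\beta^*a)$. There $a^Tw=t$ and the information is $1/(a^TV_\beta^*a)$, which gives the second bound.

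Finally, suppose that $T_n$ attains the second bound for $\beta$. The last part of H\'ajek's theorem, applied on this line, shows that $\sqrt{n\log n}\,a^T(T_n-z_0)\xrightarrow{d}N(0,a^TV_\beta^*a)$ under $g_0$. By Fatou's lemma, the normalized risk at $g_0$ has lower limit at least $a^TV_\beta^*a$. This is strictly larger than $a^TV_{\tilde\beta}^*a$, which proves (iii).
\end{proof}

\end{document}
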